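\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\trn}{{\rm (tr)}}
\newcommand{\val}{{\rm (v)}}
\newcommand{\pto}{\overset{p}{\to}}

\title{On self-training of summary data with unknown linkage disequilibrium}
\author{Claude}
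\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training tunes a prediction model by splitting one vector of summary statistics into a pseudo-training part and a pseudo-validation part. Su, Huang, Jin and Zhao showed that this is asymptotically as accurate as splitting the individuals. Their theorem concerns linear estimators in a random-effects model with independent components, and their algorithm uses population covariance matrices that cannot be estimated consistently in the regime they study. We prove the no-cost property for an algorithm that uses no population quantity. Its noise comes from a vanishing fraction of a finite reference panel. The result holds for nonlinear estimators, including the elastic net and data-dependent thresholding, uniformly over large sets of hyperparameters. It needs neither a linear model nor independent components. Apart from moment bounds, the distribution has to satisfy one second-moment condition, which we show to be necessary. With a small added Gaussian perturbation, the pseudo-validation score is consistent for every measurable estimator. We also determine how much of the panel must be withheld from the estimator for this guarantee. With $p$ variants, $k\gg p/\log p$ individuals suffice, whereas for $k\le cp/\log p$ every rule that generates noise of the natural size from the panel fails.
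\end{abstract}

\noindent{\bf Keywords}: Data thinning; Genetic prediction; Polygenic risk scores; Reference panel; Resampling; Summary statistics.

\section{Introduction}

A genome-wide association study (GWAS) usually releases the marginal associations $X^\T y$ and keeps the genotypes $X$ and phenotypes $y$ private. Polygenic risk scores are fitted to these associations with the help of a reference panel $W$, an unphenotyped sample that carries information about the linkage disequilibrium (LD) matrix $\Sigma$. Fitting methods have hyperparameters, and an analyst without individual records has no validation sample on which to choose them. Self-training, as implemented in PUMAS \citep{zhao2021,zhao2024}, manufactures one. It adds noise to the summary statistics for training and subtracts a multiple of the same noise for validation.

\citet{su2025} gave the high-dimensional theory of this procedure. Their general theorem, in their Section~3.3, states that the pseudo-validation $R^2$ and the $R^2$ from a real sample split have ratio tending to one. We know of no stronger published guarantee. Related work computes the accuracy of panel-based estimators \citep{su2024,fu2024}, or tunes them without resampling under structural assumptions \citep{knight2023}. The theorem of \citet{su2025} has three restrictions. First, the algorithm needs $\Cov(X^\T y)$ to draw the noise and $\Sigma$ to compute the score. Substituting the panel covariance gives an inconsistent score when the panel size is proportional to the dimension (Section~\ref{sec:intuition}). Second, the estimator must be linear in $X^\T y$, and convergence is for one hyperparameter at a time. Nonlinear estimators are left there as an open problem. Third, the phenotype follows a linear random-effects model, and the genotype is a linear image of i.i.d.\ variables.

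We remove all three restrictions. Our algorithm draws its noise from $k$ reserved panel individuals and computes its score with $k$ more. It uses rows of the panel, which public panels provide, rather than only $W^\T W$. The results are as follows.
\begin{enumerate}
\item With a small Gaussian perturbation of the training statistic, the score is consistent for the true accuracy of arbitrary estimators, simultaneously over $e^{o(k)}$ candidates, once $k\gg p/\log p$ (Theorem~\ref{thm:valid}).
\item For stable estimators, which may be nonlinear and discontinuous, the perturbation is unnecessary. The entire tuning curve and the accuracy of the selected model then agree with those of individual-level splitting (Theorem~\ref{thm:nocost}). This is our extension of the theorem of \citet{su2025}.
\item The order $p/\log p$ in the first result is optimal over rules for generating the noise from the panel (Theorem~\ref{thm:lower}). Our one structural assumption is necessary even for linear estimators (Theorem~\ref{thm:necessary}).
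\end{enumerate}

Several ingredients come from earlier work. Adding and subtracting noise is Gaussian data thinning \citep{tian2018,rasines2023}, which \citet{oliveira2021} use to assess arbitrary estimators when the covariance is known. For Gaussian data, other observations can stand in for an unknown covariance \citep{ghazi2023,dharamshi2024}. We claim no priority for using separate reference samples at separate stages, a precaution that we recall from applied work on PUMAS. The difficulty here is that the data are not Gaussian and the noise is a sum of fewer than $p$ vectors in $\RR^p$. Our Gaussian approximation adapts the one-summand second-moment computation of \citet{zhai2018}. We pass from it to arbitrary estimators by the entropy argument of \citet{russo2016}.

Section~\ref{sec:setup} gives the model and the algorithm. Section~\ref{sec:main} contains the positive results and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:ext} treats ensembles and several ancestries, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in the supplementary material. We write $|\cdot|$ for the Euclidean norm and $\|b\|_\Sigma^2=b^\T\Sigma b$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The quadratic Wasserstein distance is $\cW$ and relative entropy is $\KL$; applied to random vectors, both refer to their laws. The letter $G$ denotes a standard Gaussian vector. Constants $c,C>0$ do not depend on $n$. A ratio with zero denominator is set to zero.

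\section{Self-training with a reference panel}\label{sec:setup}

\subsection{Model and data}

The study consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\RR^p\times\RR$, whose law may change with $n$. The panel $W$ consists of $n_w$ further independent copies $w_1,\dots,w_{n_w}$ of $x$. The analyst sees $W$ and
\[
s=\frac1n\sum_{i=1}^n y_ix_i,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n y_i^2 .
\]
Fix training and validation sizes with $n^\trn+n^\val=n$, and put $\alpha=(n^\val/n^\trn)^{1/2}$. The asymptotic regime is that of \citet{su2025}.

\begin{condition}\label{c:dim}
As $n\to\infty$, each of $p/n$, $p/n_w$ and $\alpha$ has a limit in $(0,\infty)$.
\end{condition}

Let $\Sigma=\E xx^\T$ be positive definite, and write $z=\Sigma^{-1/2}x$ and $\mu=\E(yx)$. We choose the unit of the phenotype so that $\E y^2=1$.

\begin{condition}\label{c:mom}
We have $\E x=0$. For a constant $K\ge1$,
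\[
\|\Sigma\|\le K,\qquad \E y^4\le K,\qquad \E\langle a,z\rangle^4\le K|a|^4\quad\text{for all }a\in\RR^p .
\]
The variables $y^2|z|^2/p$ are uniformly integrable along the sequence.
\end{condition}

The noise in $s$ is governed by $\E(y^2xx^\T)$, while a panel without phenotypes reflects only $\Sigma$. The next condition says that these matrices agree in most directions.

\begin{condition}\label{c:match}
$\Delta:=p^{-1}\|\E(y^2zz^\T)-I\|_F^2\to0$.
\end{condition}

A convenient sufficient condition involves the genotype alone. Define
\[
\nu=\sup_{\|A\|_F\le1}\Var(z^\T Az).
\]
Then $\Delta\le K\nu/p$. If $\nu=o(p)$, Condition~\ref{c:match} and the uniform integrability in Condition~\ref{c:mom} hold for every phenotype with $\E y^4\le K$. This includes binary traits, interactions and heteroscedastic noise. In the model of \citet{su2025}, $\nu=O(1)$, and our conditions hold conditionally on the effects. More generally, suppose $x$ consists of independent blocks of length at most $\ell$, each obeying the moment bounds but otherwise arbitrary. Then $\nu=O(\ell)$, so blocks of length $o(p)$ are allowed. Section~\ref{s:prelim} verifies these claims.

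\subsection{Training procedures and accuracy measures}

The accuracy of a weight vector $b$ is
\[
R(b)=\langle\mu,b\rangle/\|b\|_\Sigma\in[-1,1].
\]
For a centered phenotype, $R^2(b)$ is the out-of-sample $R^2$ of the score $x^\T b$. We reserve $2k$ panel rows and call the remaining rows $F$. A family of estimators is a list of measurable maps $f_\theta(\cdot,F):\RR^p\to\RR^p$, for $\theta=1,\dots,N$.

\subsubsection{Training with individual data}

The benchmark splits the individuals into groups of sizes $n^\trn$ and $n^\val$. Let $s_{\rm ind}^\trn$ and $s_{\rm ind}^\val$ be the averages of $y_ix_i$ over the two groups, and let $\hat\sigma_{\rm v}^2$ be the average of $y_i^2$ over the second. Put
\[
b_\theta^{\rm ind}=f_\theta(s_{\rm ind}^\trn,F),\qquad
R_{\rm ind}(\theta)=\frac{\langle s_{\rm ind}^\val,b^{\rm ind}_\theta\rangle}{\hat\sigma_{\rm v}\,\|b^{\rm ind}_\theta\|_\Sigma}.
\]
The benchmark selects a maximizer $\hat\theta_{\rm ind}$ of $R^2_{\rm ind}$. As in \citet{su2025}, it is given the true $\Sigma$ in the denominator.

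\subsubsection{Training with summary data}

\begin{algo}[Panel-based self-training]\label{alg}
The inputs are $s$, $\hat\sigma$, $W$, an integer $k$ and a level $\delta\in[0,1]$.
\begin{enumerate}
\item Draw independent uniform signs $\varepsilon_j$ and $g\sim\cN(0,I_p)$. Set $\xi=k^{-1/2}\sum_{j=1}^k\varepsilon_jw_j$.
\item Form the pseudo-training and pseudo-validation statistics
\begin{equation}\label{eq:split}
s^\trn=s+\frac{\alpha\hat\sigma\xi+\delta g}{\sqrt n},\qquad
s^\val=s-\frac{\hat\sigma\xi}{\alpha\sqrt n}.
\end{equation}
\item Fit $b_\theta^{\rm sum}=f_\theta(s^\trn,F)$, where $F=(w_{2k+1},\dots,w_{n_w})$.
\item From $w_{k+1},\dots,w_{2k}$ form $J=\lceil\log(2N)\rceil$ disjoint groups of size $\lfloor k/J\rfloor$. Let $q(b)$ be a median of the group averages of $\langle w_j,b\rangle^2$.
\item Return a maximizer $\hat\theta_{\rm sum}$ of $R^2_{\rm sum}$, where
\[
R_{\rm sum}(\theta)=\frac{\langle s^\val,b^{\rm sum}_\theta\rangle}{\hat\sigma\,q(b_\theta^{\rm sum})^{1/2}} .
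\]
\end{enumerate}
\end{algo}

Step 4 is the median-of-means estimator; see \citet{lugosi2019}. We choose the reserve as follows.

\begin{condition}\label{c:k}
We have $2k\le n_w$ and $\log(2N)=o(k)$. In addition, either $k\log p/p\to\infty$ or $z$ has independent coordinates.
\end{condition}

For example, $k=\lceil p/\sqrt{\log p}\,\rceil$ is a vanishing fraction of the panel. In the model of \citet{su2025} with finitely many candidates, $k$ may grow arbitrarily slowly.

\subsection{Gaussian intuition for Algorithm~\ref{alg}}\label{sec:intuition}

Suppose that $\sqrt n(s-\mu)$ and $\hat\sigma\xi$ were independent $\cN(0,\Sigma)$ vectors and that $\delta=0$. Then $s^\trn$ and $s^\val$ would be independent, with mean $\mu$ and covariances $\Sigma/n^\trn$ and $\Sigma/n^\val$. Up to normalization, the algorithm of \citet{su2025} is the \emph{oracle version} of Algorithm~\ref{alg}: it replaces $\hat\sigma\xi$ by an independent $\cN(0,\Cov(yx))$ vector, replaces $q(b)$ by $\|b\|_\Sigma^2$, and takes $F=W$ and $\delta=0$.\footnote{Their Section 2.3 displays $\Cov(X^\T y)$ as a rank-one matrix, without an expectation. We read it as the covariance matrix.}

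The obvious substitute for the oracle is $\xi\sim\cN(0,\hat\Sigma)$, with the same matrix $\hat\Sigma=W^\T W/n_w$ that is used for fitting. This fails already for ridge regression. Let $x\sim\cN(0,I)$ and let $y$ be an independent sign, so that $R(b)=0$ for every $b$. With $A=(\hat\Sigma+\lambda I)^{-1}$,
\[
\E\{\langle s^\val,As^\trn\rangle\mid W\}=n^{-1}\tr\{A(I-\hat\Sigma)\}.
\]
The function $(1-t)/(t+\lambda)$ is strictly convex and vanishes at $t=1$, the mean of the Marchenko--Pastur law. The bias therefore has a positive limit.

Reserved rows avoid this bias because $\xi$ has covariance exactly $\Sigma$ given $F$. That suffices for linear estimators. A nonlinear estimator, however, might recognize $\xi$ inside $s^\trn$ and so learn the validation noise. We have to find how many rows must be mixed to prevent this.

\section{Asymptotic results of panel-based self-training}\label{sec:main}

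\subsection{Gaussian approximation of summary statistics}

For $m$ isotropic summands with norm of order $\sqrt p$, general Wasserstein central limit theorems give $\cW^2$ of order $p^2/m$ at best \citep{zhai2018,bonis2020,fang2026}. This is uninformative for $m\le p$. The bound of order $p/m$ in \citet{courtade2019} needs a Poincar\'e inequality, which discrete genotypes do not satisfy. We use instead a bound in terms of the inner product of two summands.

\begin{lemma}\label{lem:core}
Let $u_1,\dots,u_m$ be i.i.d.\ centered vectors with $|u_i|\le B$. Put $Z=\sum_iu_i$ and $\Omega=\Cov(Z)$. Let $r=\langle u,u'\rangle$ for two independent copies of $u_1$. For $\sigma>0$ and $G$ independent of the summands, define $\rho=\E(Z-\Omega G/\sigma\mid Z+\sigma G)$. Then
\[
\E|\rho|^2\le 2e^{3B^2/(2\sigma^2)}\,m^2\left(\sigma^{-4}\E r^3+\sigma^{-6}\E r^4\right),
\]
and $\cW^2\{Z+\sigma G,\cN(0,\Omega+\sigma^2I)\}\le(1+\|\Omega\|/\sigma^2)\,\E|\rho|^2$.
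\end{lemma}

Under Condition~\ref{c:mom}, the moment factor is smaller than $p$ by a power of $p$. This gain absorbs the exponential factor even when there are fewer summands than dimensions.

\begin{lemma}\label{lem:clt}
Assume Condition~\ref{c:mom} and $p\to\infty$. Let $S_m=m^{-1/2}\sum_{i\le m}(y_iz_i-\E yz)$ and $\Omega=\Cov(yz)$.
\begin{enumerate}
\item[(a)] If $m\log p/p\to\infty$, then $\cW^2\{S_m,\cN(0,\Omega)\}=o(p)$.
\item[(b)] If $|y|\le K$, $\nu\le K$ and $p=O(m)$, then $\cW^2\{S_m+\sigma G,\cN(0,\Omega+\sigma^2I)\}=O(1)$ for each fixed $\sigma\in(0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Validation of arbitrary estimators}

Our first theorem makes no assumption on the fitting method.

\begin{theorem}\label{thm:valid}
Assume Conditions~\ref{c:dim}--\ref{c:k} and fix $\delta\in(0,1]$. For every family of estimators,
\begin{equation}\label{eq:valid}
\max_{\theta\le N}\left|R_{\rm sum}(\theta)-R(b_\theta^{\rm sum})\right|\pto0 .
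\end{equation}
In particular, $R^2(b^{\rm sum}_{\hat\theta_{\rm sum}})=\max_\theta R^2(b_\theta^{\rm sum})-o_p(1)$. If moreover $|y|\le K$, $\nu\le K$ and $k\ge p/K$, the maximum in \eqref{eq:valid} is $O_p(\sqrt{\log(2N)/n})$.
\end{theorem}

The theorem covers Bayesian posterior means and iterative algorithms stopped at any time, since a random seed can be included in $F$. The last rate has the order that an independent Gaussian validation statistic gives when $\Sigma$ is known.

\begin{proof}[Proof sketch of Theorem~\ref{thm:valid}]
Lemma~\ref{lem:clt} couples the whitened training and validation errors to an independent Gaussian pair, at squared distance $o(p)$. A coupling alone says nothing about a discontinuous estimator. The perturbation $\delta g$ converts it into a relative entropy bound of size $o(p)$. For any unit vector computed from $s^\trn$, the validation error in that direction then has mean square $o(p)/n$. Taking a maximum over $N$ directions adds a term of order $\log(2N)/n$. The full proof is in Section~\ref{s:valid}.
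\end{proof}

\subsection{The no-cost property for nonlinear estimators}

The two procedures fit their models to different vectors, so comparing them requires some continuity. We need it only near a typical Gaussian input. Let
\[
s^\circ=\mu+\Sigma^{1/2}G/\sqrt{n^\trn},\qquad
a_\theta(u)=\Sigma^{1/2}f_\theta(u,F)/\|f_\theta(u,F)\|_\Sigma ,
\]
where $G$ is independent of $F$.

\begin{definition}
A family is \emph{stable} if, for every deterministic sequence $\epsilon_n\to0$,
\[
\max_{\theta\le N}\ \sup_{|u-s^\circ|\le\epsilon_n}|a_\theta(u)-a_\theta(s^\circ)|\pto0 .
\]
It is \emph{nondegenerate} if, for some $c>0$, $\min_\theta\|f_\theta(s^\circ,F)\|_\Sigma\ge c$ with probability tending to one.
\end{definition}

Let $\bar R(\theta)$ be a conditional median of $R(f_\theta(s^\circ,F))$ given $F$.

\begin{theorem}\label{thm:nocost}
Assume Conditions~\ref{c:dim}--\ref{c:k} and let $\delta\to0$; the choice $\delta=0$ is allowed. For every stable family and for $\star\in\{{\rm sum},{\rm ind}\}$,
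\[
\max_{\theta\le N}\left\{|R_\star(\theta)-\bar R(\theta)|+|R(b_\theta^\star)-\bar R(\theta)|\right\}\pto0 .
\]
Consequently, for each $c>0$,
\[
R^2_{\rm sum}(\theta)/R^2_{\rm ind}(\theta)\pto1\quad\text{uniformly on }\{\theta:|\bar R(\theta)|\ge c\},
\]
and both selected models have out-of-sample $R^2$ equal to $\max_\theta\bar R^2(\theta)+o_p(1)$. The same conclusions hold for the oracle version, with Condition~\ref{c:k} replaced by $\log(2N)=o(n)$.
\end{theorem}

The following corollary verifies stability for the usual estimators.

\begin{corollary}\label{cor:ex}
Assume Conditions~\ref{c:dim}--\ref{c:k}. A nondegenerate family of $K$-Lipschitz maps is stable. So is a nondegenerate family of any of the following types.
\begin{enumerate}
\item[(a)] \emph{Penalized estimators:}
\[
f_\theta(u,F)=\arg\min_b\left\{\frac{|Fb|^2}{2n_w}-\langle u,b\rangle+P_\theta(b)\right\},
\]
where each $P_\theta:\RR^p\to\RR$ is $(1/K)$-strongly convex. If $k=o(n_w)$ and $N=O(n)$, Theorem~\ref{thm:nocost} remains true when the benchmark is fitted with the entire panel $W$.
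\item[(b)] \emph{Marginal thresholding:} $f_\theta(u)_j=u_j1\{\sqrt n|u_j|>t_\theta\}$, where $t_\theta\in[0,K]$ and $\Sigma_{jj}=1$ for all $j$.
\item[(c)] \emph{Linear estimators:} $f_\theta(u,F)=A_\theta(F)u$ with $\|A_\theta\|\le K$. For each $\theta$, writing $A=A_\theta$,
\begin{equation}\label{eq:linear}
\bar R^2(\theta)=\frac{(\mu^\T A\mu)^2}{\mu^\T A^\T\Sigma A\mu+\tr(A^\T\Sigma A\Sigma)/n^\trn}+o_p(1).
\end{equation}
\end{enumerate}
\end{corollary}

Part (a) includes ridge regression and the elastic net, and shows that giving up the reserved rows costs nothing. In part (b) the selected variants depend on the data, whereas the thresholding theorem of \citet{su2025} fixes them in advance. Part (c) needs neither random effects nor deterministic equivalents. To recover their formula, take $\mu=\Sigma\beta$ with their random effects and heritability $h^2$. Each form $\beta^\T M\beta$ in \eqref{eq:linear} is then $h^2\tr(M)/\tr(\Sigma)+o_p(1)$, and it remains to replace $A$ and $A^\T\Sigma A$ by their deterministic equivalents.

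\section{Limits of self-training}\label{sec:limits}

\subsection{The number of reserved individuals}

A more elaborate construction of the noise might seem able to use fewer reserved rows. For instance, it could combine those rows with a shrinkage estimate of $\Sigma$ from the entire panel. We therefore allow any rule $\xi=\Psi(W,U)$, where $\Psi$ is measurable and $U$ is independent randomness. We require only that the noise have the natural size:
\begin{equation}\label{eq:size}
\E|\xi|^4\le K_1p^2\quad\text{whenever $x$ is symmetric and }|x|^2\le3p\text{ almost surely}.
\end{equation}
Both Algorithm~\ref{alg} and the plug-in rule satisfy \eqref{eq:size} with $K_1=27$.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{c:dim} and fix $K_1$. There is $c>0$ such that the following holds for all large $n$. Let $\Psi$ satisfy \eqref{eq:size}, let $\delta\in[0,1]$, and define $s^\trn$ and $s^\val$ by \eqref{eq:split}. Let $F$ be the panel with a fixed set of at most $cp/\log p$ rows removed. Then there are a law of $(x,y)$ and an estimator $b=f(s^\trn,F)$ such that
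\[
R(b)=0\qquad\text{and}\qquad \PP\left\{\frac{\langle s^\val,b\rangle}{\hat\sigma\|b\|_\Sigma}\ge c\right\}\ge c .
\]
These laws satisfy Condition~\ref{c:mom} with $K=4$ and have $\Delta=0$.
\end{theorem}

The score thus fails even with its exact denominator. Theorems~\ref{thm:valid} and~\ref{thm:lower} identify $p/\log p$ as the critical order of the reserve. The reason is that Condition~\ref{c:mom} admits laws with polynomially many atoms, under which a hidden row carries only $O(\log p)$ nats. A Gaussian law with covariance $\Sigma$ cannot be learned from the panel to within $o(p)$ nats. The hidden rows must supply the difference.

\subsection{Necessity of second-moment matching}

\begin{theorem}\label{thm:necessary}
Assume Conditions~\ref{c:dim}, \ref{c:mom} and \ref{c:k} with $N=1$. Let $\Sigma\succeq I/K$ and $\delta\in[0,1]$. If Condition~\ref{c:match} fails, there are deterministic matrices $A$ of bounded operator norm such that \eqref{eq:valid} fails for $f(u)=Au$.
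\end{theorem}

Under these assumptions and for fixed $\delta>0$, three statements are therefore equivalent: $\Delta\to0$; the score is consistent for all bounded linear estimators; the score is consistent for all estimators. \citet{su2025} observed that only two moments matter for linear estimators. The equivalence extends this principle to every estimator.

Condition~\ref{c:match} can fail in a stratified population. Take $x=\eta G$ and $y=\eta\varepsilon$, where $\eta^2$ is uniform on $\{1/2,3/2\}$, $\varepsilon$ is a uniform sign, and $\eta,\varepsilon,G$ are independent. Then $\Delta=1/16$.

\section{Ensemble learning and multi-ancestry data}\label{sec:ext}

Consider convex combinations of $L$ base estimators with weights in $\{0,1/r,\dots,1\}$. There are at most $(r+1)^L$ of them, so Theorem~\ref{thm:valid} applies when $L\log(r+1)=o(k)$. If the base estimators are $K$-Lipschitz and the combinations are nondegenerate, Theorem~\ref{thm:nocost} applies as well. The ensemble theorem of \citet{su2025} has a fixed number of linear base estimators.

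Our proofs of these two theorems use only one property of $F$: it is independent of the target study, the reserved rows and the draws in Step~1. We may therefore add to $F$ the summary statistics and panels of other ancestries, after conditioning on any random effects. Both theorems then cover multi-ancestry estimators, with no distributional assumption on the other populations.

\section{Discussion}\label{sec:disc}

Self-training matches sample splitting without knowledge of $\Sigma$, for nonlinear estimators, and without a model for the phenotype. Several limitations remain. For estimators that are not stable, we prove that the score is accurate for the models actually fitted, but we do not compare them with models fitted to a real split. The estimator in Theorem~\ref{thm:lower} is tailored to the law of the data, so particular methods and particular laws may need far fewer reserved rows. The root-$n$ rate is proved only for bounded phenotypes, bounded $\nu$ and a reserve proportional to $p$, and we do not identify its constant. Finally, the panel must represent the study population. We have not studied the algorithm numerically.

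\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\noindent{\bf\LARGE Supplementary material}

\section{Preliminary results}\label{s:prelim}

We use the following standard facts. Let $T=U+\sigma G$, where $U$ is square integrable and independent of $G$. Its density $p_T$ satisfies $\nabla\log p_T(T)=-\E(G\mid T)/\sigma$. For $\Gamma\succ0$, put
\[
\rho=T+\Gamma\nabla\log p_T(T)=\E(T-\Gamma G/\sigma\mid T).
\]
The inequalities of \citet{talagrand1996} and \citet{gross1975}, after a linear change of variables, state that
\begin{equation}\label{eq:TL}
\cW^2\{T,\cN(0,\Gamma)\}\le2\|\Gamma\|\KL\{T\,\|\,\cN(0,\Gamma)\},\qquad
\KL\{T\,\|\,\cN(0,\Gamma)\}\le\tfrac12\E\rho^\T\Gamma^{-1}\rho .
\end{equation}
The next three facts are in \citet{blm2013}. The entropy inequality is $\E_P\psi\le\KL(P\|Q)+\log\E_Qe^\psi$. Gaussian concentration gives $\PP\{{\rm dist}(G,\mathcal A)>t\}\le e^{-t^2/2}$ whenever $\PP(G\in\mathcal A)\ge1/2$. The Gaussian Poincar\'e inequality gives $\Var\psi(G)\le L^2$ for $L$-Lipschitz $\psi$. Finally, \citet{rio2009} proved that independent centered real variables $\eta_j$ with variances summing to one satisfy
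\begin{equation}\label{eq:rio}
\cW^2\Big\{\sum_j\eta_j,\cN(0,1)\Big\}\le C\sum_j\E\eta_j^4 .
\end{equation}

\begin{lemma}\label{lem:select}
Let $V^*\sim\cN(0,\omega I)$ be independent of a random element $Y^*$. Let $a_1,\dots,a_N$ be measurable maps into the unit ball. For any pair $(Y,V)$,
\[
\E\max_\theta\langle V,a_\theta(Y)\rangle^2\le4\omega\left[\log(2N)+\KL\{(Y,V)\,\|\,(Y^*,V^*)\}\right].
\]
\end{lemma}

\begin{proof}
Apply the entropy inequality to $\psi=\max_\theta\langle V,a_\theta(Y)\rangle^2/(4\omega)$. Under the starred law, $\E e^\psi\le\sqrt2N$.
\end{proof}

\begin{lemma}\label{lem:mom}
Assume Condition~\ref{c:mom} and $J\le k$. If $b_1,\dots,b_N$ are independent of $w_{k+1},\dots,w_{2k}$, then
\[
\max_{\theta:\,b_\theta\ne0}\left|q(b_\theta)/\|b_\theta\|^2_\Sigma-1\right|=O_p\big(\sqrt{\log(2N)/k}\big).
\]
\end{lemma}

\begin{proof}
Condition on the $b_\theta$. Each normalized group average has mean one and variance at most $2KJ/k$. It deviates by more than $t\sqrt{2KJ/k}$ with probability at most $t^{-2}$. The median can do so only if at least $J/2$ groups do, which has probability at most $(2/t)^J$. Since $N\le e^J$, a union bound gives $(2e/t)^J\le2e/t$ for $t\ge2e$.
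\end{proof}

\paragraph{Verification of the examples in Section~\ref{sec:setup}.}
By duality and Cauchy--Schwarz,
\[
\sqrt{p\Delta}=\sup_{\|A\|_F\le1}\E\{y^2(z^\T Az-\tr A)\}\le\sqrt{K\nu}.
\]
Similarly $\E\big|y^2(|z|^2/p-1)\big|\le\sqrt{K\nu/p}$. Since $y^2$ is bounded in $L^2$, the variables $y^2|z|^2/p$ are uniformly integrable when $\nu=o(p)$.

If $x$ has independent blocks, so does $z$. A sum of independent centered variables, each with kurtosis at most $K$, has kurtosis at most $\max(K,3)$. This gives the fourth-moment bound for linear forms, and also for $y$ in the linear model. For symmetric $A$ with blocks $A_{ij}$,
\[
\Var(z^\T Az)=\sum_i\Var(z_{(i)}^\T A_{ii}z_{(i)})+2\sum_{i\ne j}\|A_{ij}\|_F^2 .
\]
Diagonalizing $A_{ii}$ and using Minkowski's inequality bounds the $i$th variance by $K\|A_{ii}\|_*^2\le K\ell\|A_{ii}\|_F^2$. Hence $\nu\le\max(2,K\ell)$. The same computation with $\ell=1$ applies when $z$ has independent coordinates.

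\section{Proof of Lemmas~\ref{lem:core} and~\ref{lem:clt}}

\subsection{Proof of Lemma~\ref{lem:core}}

Write $\lambda=\sigma^{-2}$, $T=Z+\sigma G$ and $\Gamma=\Omega+\sigma^2I$. Then $\rho=\E(T-\Gamma G/\sigma\mid T)$, so the second assertion follows from \eqref{eq:TL}.

\paragraph{Part I: Reduction to one summand.}
By exchangeability, $\rho=\E(mu_1-\Omega G/\sigma\mid T)$. The vector $Z-u_1$ is independent of $(u_1,G)$. Jensen's inequality therefore gives
\[
\E|\rho|^2\le\E\left|\E(mu_1-\Omega G/\sigma\mid u_1/\sigma+G)\right|^2 .
\]
Let $L_u(v)=\exp(\langle u,v\rangle/\sigma-\lambda|u|^2/2)$. The density of $u_1/\sigma+G$ with respect to $\cN(0,I)$ is $\bar L(v)=\E L_u(v)$. Since $\E u=0$, Jensen's inequality gives $\bar L\ge e^{-\lambda B^2/2}$; compare \citet{chen2022}. The conditional expectation above equals $H(v)/\bar L(v)$ at the point $v$, where
\[
H(v)=\E\left[\{mu-\Omega(v-u/\sigma)/\sigma\}L_u(v)\right].
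\]
It follows that
\begin{equation}\label{eq:H}
\E|\rho|^2\le\E\{|H(G)|^2/\bar L(G)\}\le e^{\lambda B^2/2}\,\E|H(G)|^2 .
\end{equation}

\paragraph{Part II: The second moment.}
Expand $|H|^2$ with independent copies $u$ and $u'$. We have $L_uL_{u'}=e^{\lambda r}L_{u+u'}$, and weighting by $L_{u+u'}$ shifts $G$ by $(u+u')/\sigma$. Put $\tau=\tr\Omega^2$. Then
\begin{align*}
\E|H(G)|^2&=\E\, e^{\lambda r}\langle mu-\lambda\Omega u'-\Omega G/\sigma,\ mu'-\lambda\Omega u-\Omega G/\sigma\rangle\\
&=\E\, e^{\lambda r}\left\{m^2r-2m\lambda\,u^\T\Omega u+\lambda\tau+\lambda^2u^\T\Omega^2u'\right\}.
\end{align*}
We have $\E(r\mid u)=0$, $|r|\le B^2$ and $\tau=m^2\E r^2=m\E u^\T\Omega u$. In particular $\tau^2/m^2\le m^2\E r^4$. Also $u^\T\Omega^2u'$ has mean zero and second moment $\tr(\Omega^6)/m^2\le\tau^3/m^2$. With $D=e^{\lambda B^2}$, the four terms satisfy
\begin{align*}
m^2\E re^{\lambda r}&\le\lambda\tau+\tfrac12\lambda^2m^2\E r^3+\tfrac16\lambda^3Dm^2\E r^4,\\
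-2m\lambda\,\E(u^\T\Omega u\,e^{\lambda r})&\le-2\lambda\tau,\\
\lambda\tau\,\E e^{\lambda r}&\le\lambda\tau+\tfrac12\lambda^3D\tau^2/m^2,\\
\lambda^2\E\{(e^{\lambda r}-1)u^\T\Omega^2u'\}&\le\lambda^3D\tau^2/m^2 .
\end{align*}
The first and third lines use Taylor's formula. The second uses Jensen's inequality in $u'$, and the fourth uses Cauchy--Schwarz. The multiples of $\lambda\tau$ cancel, leaving
\[
\E|H(G)|^2\le m^2\left(\tfrac12\lambda^2\E r^3+\tfrac53\lambda^3D\,\E r^4\right).
\]
Since $\E r^3=\|\E u^{\otimes3}\|_F^2\ge0$, the first assertion follows from \eqref{eq:H}. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}

For $M\ge2$, let $\mathcal E=\{|y|\le M,\ |z|^2\le M^2p\}$, so that $\PP(\mathcal E^c)\le2/M^2$. Define
\[
\tilde y=y1_{\mathcal E},\qquad\tilde\mu=\E\tilde yz,\qquad\zeta=\tilde yz-\tilde\mu,\qquad t_M=\E(y^2|z|^21_{\mathcal E^c}).
\]
Replacing the centered summands by copies of $\zeta$ moves $S_m$ by at most $\sqrt{t_M}$ in $L^2$. Likewise $\cW\{\cN(0,\Omega),\cN(0,\Cov\zeta)\}\le\sqrt{t_M}$. To see this, take a centered Gaussian vector with the covariance of $(yz,\tilde yz)$.

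Isotropy of $z$ gives $|\tilde\mu|\le1$. Condition~\ref{c:mom} then gives
\[
|\zeta|\le2M^2\sqrt p,\qquad\|\Cov\zeta\|\le K,\qquad\E\langle a,\zeta\rangle^4\le16KM^4|a|^4 .
\]
For an independent copy $\zeta'$, we obtain $\E\langle\zeta,\zeta'\rangle^4\le CM^{12}p^2$ and hence $\E\langle\zeta,\zeta'\rangle^3\le CM^9p^{3/2}$.

There is a second bound on the third moment. Write $\zeta\zeta^\T=\tilde y^2I+Q$, where
\[
Q=\tilde y^2(zz^\T-I)-\tilde y(z\tilde\mu^\T+\tilde\mu z^\T)+\tilde\mu\tilde\mu^\T .
\]
For $\|A\|_F\le1$ we have $\E\{\tr(AQ)\}^2\le CM^4(1+\nu)$. By duality and Cauchy--Schwarz, $\|\E\zeta_jQ\|_F^2\le CM^4(1+\nu)$ for every coordinate $j$, and $|\E\tilde y^2\zeta|^2\le K^2$. Therefore
\[
\E\langle\zeta,\zeta'\rangle^3=\sum_{j=1}^p\|\E\zeta_j\zeta\zeta^\T\|_F^2
\le2p|\E\tilde y^2\zeta|^2+2\sum_{j=1}^p\|\E\zeta_jQ\|_F^2\le CM^4(1+\nu)p .
\]

Apply Lemma~\ref{lem:core} to copies of $\zeta/\sqrt m$, with $B^2=4M^4p/m$. Polynomial factors in $M$, $\sigma^{-1}$ and $p/m$ can be absorbed into the exponential. For $\sigma\le1$ we get
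\[
\cW^2\{S_m+\sigma G,\cN(0,\Omega+\sigma^2I)\}\le8t_M+\min(\sqrt p,1+\nu)\exp\{CM^4\sigma^{-2}(1+p/m)\}.
\]

For (a), put $\epsilon=(1+p/m)/\log p$, which tends to zero, and take $M=\sigma^{-1}=\epsilon^{-1/12}$. The exponent is $C\sqrt\epsilon\log p$, so the last term is at most $p^{1/2+o(1)}$. Uniform integrability gives $t_M=o(p)$. Removing the smoothing changes $\cW$ by at most $2\sigma\sqrt p=o(\sqrt p)$.

For (b), take $M=\max(2,K)$. Since $t\le2(t-p)^2/p$ for $t\ge2p$, we have $t_M\le2K^2\Var(|z|^2)/p\le2K^2\nu$. Both terms of the bound are then $O(1)$. \qed

\section{Proof of Theorem~\ref{thm:valid}}\label{s:valid}

\paragraph{Part I: Whitening.}
Put $S=\sqrt n\,\Sigma^{-1/2}(s-\mu)$ and $\Xi=\Sigma^{-1/2}\xi$. The whitened training and validation errors are
\begin{equation}\label{eq:TV}
\begin{split}
T&=\sqrt n\,\Sigma^{-1/2}(s^\trn-\mu)=S+\alpha\hat\sigma\Xi+\delta\Sigma^{-1/2}g,\\
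V&=\sqrt n\,\Sigma^{-1/2}(s^\val-\mu)=S-\hat\sigma\Xi/\alpha .
\end{split}
\end{equation}
Since $\E(\hat\sigma-1)^2\le\E(\hat\sigma^2-1)^2\le K/n$ and $\hat\sigma$ is independent of $\Xi$,
\begin{equation}\label{eq:sig}
\E|(\hat\sigma-1)\Xi|^2\le Kp/n=O(1).
\end{equation}

For $\sigma\ge0$, define $d_\sigma(U)=\cW\{U+\sigma G,\cN(0,(1+\sigma^2)I)\}$, and note that $d_\sigma\le d_0$. Let $\bar\mu=\Sigma^{-1/2}\mu$, so that $|\bar\mu|\le1$ and $\Omega=\E(y^2zz^\T)-\bar\mu\bar\mu^\T$. Then
\begin{equation}\label{eq:om}
\cW\{\cN(0,\Omega),\cN(0,I)\}\le\|\Omega^{1/2}-I\|_F\le\|\Omega-I\|_F\le\sqrt{p\Delta}+1 .
\end{equation}
We claim that
\begin{equation}\label{eq:d0}
d_0(S)^2=o(p),\qquad d_0(\Xi)^2=o(p).
\end{equation}
The first statement follows from Lemma~\ref{lem:clt}(a), \eqref{eq:om} and Condition~\ref{c:match}. The second does not need Condition~\ref{c:match}. The pair $(w_j,\varepsilon_j)$ satisfies Condition~\ref{c:mom}, because $\E|z|^4\le Kp^2$, and its matrix $\Omega$ is $I$. So Lemma~\ref{lem:clt}(a) applies when $k\log p/p\to\infty$. If instead $z$ has independent coordinates, condition on the signs and apply \eqref{eq:rio} to each coordinate. This gives $d_0(\Xi)^2\le Cp/k=o(p)$.

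Under the additional assumptions of the theorem, $p\Delta\le K^2$. Lemma~\ref{lem:clt}(b) and \eqref{eq:om} then give, for fixed $\sigma\in(0,1]$,
\begin{equation}\label{eq:dsig}
d_\sigma(S)+d_\sigma(\Xi)=O(1).
\end{equation}

\paragraph{Part II: The numerator.}
Fix $\sigma\in(0,1]$ with $\sigma^2(2+\alpha^2)\le\delta^2/K$ for all $n$. Since $\Sigma^{-1}\succeq I/K$, we may realize the perturbation as
\[
\delta\Sigma^{-1/2}g=\sigma G_1+\alpha\sigma G_2+\sigma G_3+G_4 .
\]
Here $G_1,G_2,G_3$ are standard Gaussian, $G_4$ is centered Gaussian, and all four are independent of each other and of the data and signs.

Let $A_1=S+\sigma G_1$ and $A_2=\Xi+\sigma G_2$. Using separate auxiliary randomness, couple each $A_i$ optimally to $A_i^*\sim\cN(0,(1+\sigma^2)I)$. Then $A_1^*$, $A_2^*$, $G_3$, $G_4$ and $F$ are independent. Define
\[
T^*=A_1^*+\alpha A_2^*+\sigma G_3+G_4,\qquad V^*=A_1^*-A_2^*/\alpha .
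\]
The vector $V^*$ is centered Gaussian with covariance $(1+\sigma^2)(1+\alpha^{-2})I$. It is uncorrelated with $A_1^*+\alpha A_2^*$, and hence independent of $(T^*,F)$. By \eqref{eq:TV} and \eqref{eq:sig},
\[
T=T^*+e_1,\qquad V=V^*+e_2-\sigma(G_1-G_2/\alpha),
\]
where $e_1$ does not involve $G_3$ and
\[
\E|e_1|^2+\E|e_2|^2\le C\Lambda,\qquad\Lambda:=1+d_\sigma(S)^2+d_\sigma(\Xi)^2 .
\]

Condition on everything except $G_3$. Then $T$ and $T^*$ are Gaussian with covariance $\sigma^2I$, and their means differ by $e_1$. Joint convexity of relative entropy gives
\[
\KL\{(T,F,V^*)\,\|\,(T^*,F,V^*)\}\le\E|e_1|^2/(2\sigma^2).
\]
The vectors $a_\theta=\Sigma^{1/2}b_\theta^{\rm sum}/\|b_\theta^{\rm sum}\|_\Sigma$ are functions of $(T,F)$ with norm at most one. Lemma~\ref{lem:select} therefore bounds $\E\max_\theta\langle V^*,a_\theta\rangle^2$ by $C\{\log(2N)+\Lambda\}$.

The pair $(T,F)$ involves $G_1$ and $G_2$ only through $G_1+\alpha G_2$. It is thus independent of $G_1-G_2/\alpha$, and Lemma~\ref{lem:select} applies to that vector with zero relative entropy. Finally $|\langle e_2,a_\theta\rangle|\le|e_2|$. Altogether,
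\begin{equation}\label{eq:num}
\E\max_\theta\langle V,a_\theta\rangle^2\le C\{\log(2N)+\Lambda\}.
\end{equation}

\paragraph{Part III: The score.}
If $b=b_\theta^{\rm sum}$ is zero, both $R_{\rm sum}(\theta)$ and $R(b)$ vanish. Otherwise
\begin{equation}\label{eq:score}
R_{\rm sum}(\theta)=\left\{R(b)+\frac{\langle V,a_\theta\rangle}{\sqrt n}\right\}\frac{\|b\|_\Sigma}{\hat\sigma\,q(b)^{1/2}} .
\end{equation}
By Lemma~\ref{lem:mom} and $k=O(n)$, the last factor is $1+O_p(\sqrt{\log(2N)/k})$ uniformly in $\theta$. Since $|R(b)|\le1$, \eqref{eq:num} and \eqref{eq:d0} prove \eqref{eq:valid}. With \eqref{eq:dsig} and $k\ge p/K$, they give the stated rate. The claim about $\hat\theta_{\rm sum}$ follows from the uniformity in \eqref{eq:valid}. \qed

\section{Proof of Theorem~\ref{thm:nocost} and Corollary~\ref{cor:ex}}

\paragraph{Part I: Concentration at the Gaussian input.}
Write $\phi_\theta(u)=R(f_\theta(u,F))=\langle\bar\mu,a_\theta(u)\rangle$. Given $F$, each of the events $\{\phi_\theta(s^\circ)\le\bar R(\theta)\}$ and $\{\phi_\theta(s^\circ)\ge\bar R(\theta)\}$ defines a set of values of $G$ with probability at least $1/2$. Put $t=\{n\log(2N)\}^{1/4}$. Since $\log(2N)=o(n)$, we have $2Ne^{-t^2/2}\to0$ and $t=o(\sqrt n)$.

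By Gaussian concentration, with probability tending to one, $G$ lies within distance $t$ of all $2N$ sets. On this event, for each $\theta$, the ball of radius $2t\sqrt{K/n^\trn}$ about $s^\circ$ contains a point with $\phi_\theta\le\bar R(\theta)$ and a point with $\phi_\theta\ge\bar R(\theta)$. The radius tends to zero, so stability gives
\begin{equation}\label{eq:conc}
\max_\theta|\phi_\theta(s^\circ)-\bar R(\theta)|\pto0 .
\end{equation}

\paragraph{Part II: The two procedures.}
For either procedure, denote its two statistics by $u^\trn$ and $u^\val$. We claim that, on an extended probability space, there are independent standard Gaussian vectors $G$ and $G'$, independent of $F$, such that
\begin{equation}\label{eq:couple}
|u^\trn-s^\circ|=o_p(1),\qquad
\left|\Sigma^{-1/2}(u^\val-\mu)-G'/\sqrt{n^\val}\right|=o_p(1).
\end{equation}
For the benchmark, apply Lemma~\ref{lem:clt}(a) and \eqref{eq:om} to each group of individuals.

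For Algorithm~\ref{alg}, use \eqref{eq:d0} to couple $S$ and $\Xi$ to independent standard Gaussian vectors $S^*$ and $\Xi^*$. The vectors $(S^*+\alpha\Xi^*)/\sqrt n$ and $(S^*-\Xi^*/\alpha)/\sqrt n$ are independent, with covariances $I/n^\trn$ and $I/n^\val$. Now \eqref{eq:couple} follows from \eqref{eq:sig}, $\|\Sigma\|\le K$ and $\delta|g|/\sqrt n\pto0$. For the oracle version, \eqref{eq:om} supplies the coupling of the noise.

Stability and \eqref{eq:couple} give $\max_\theta|a_\theta(u^\trn)-a_\theta(s^\circ)|\pto0$. With \eqref{eq:conc}, this yields $\max_\theta|R(b^\star_\theta)-\bar R(\theta)|\pto0$. Since $|G'|=O_p(\sqrt n)$, we also have, uniformly in $\theta$,
\[
\frac{\langle u^\val-\mu,b_\theta^\star\rangle}{\|b_\theta^\star\|_\Sigma}
=\frac{\langle G',a_\theta(s^\circ)\rangle}{\sqrt{n^\val}}+o_p(1).
\]
By Lemma~\ref{lem:select} with zero relative entropy, the first term on the right is uniformly $O_p(\sqrt{\log(2N)/n})$. The normalizing factors tend to one, by Lemma~\ref{lem:mom} and $\hat\sigma,\hat\sigma_{\rm v}\pto1$. This proves the uniform convergence in Theorem~\ref{thm:nocost}, and its other claims follow at once. \qed

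\paragraph{Proof of Corollary~\ref{cor:ex}.}
We have
\begin{equation}\label{eq:dir}
|a_\theta(u)-a_\theta(s^\circ)|\le2\|f_\theta(u,F)-f_\theta(s^\circ,F)\|_\Sigma/\|f_\theta(s^\circ,F)\|_\Sigma
\end{equation}
whenever the denominator is positive. For a nondegenerate family, it therefore suffices to show that $f_\theta(u,F)-f_\theta(s^\circ,F)$ is uniformly small. This is immediate for Lipschitz maps.

(a) Strong convexity makes each $f_\theta$ a $K$-Lipschitz map. For the last claim, let $b$ and $b'$ be the fits to $s^\trn_{\rm ind}$ with the panels $F$ and $W$. Put $d=b'-b$ and $D=n_w^{-1}\sum_{j\le2k}w_jw_j^\T$. The two optimality conditions and strong monotonicity of $\partial P_\theta$ give
\[
|d|^2/K\le\langle F^\T Fb-W^\T Wb',d\rangle/n_w\le-d^\T Db-d^\T Dd\le b^\T Db/4 .
\]
The vector $b$ is independent of $D$. Given $b\neq0$, the ratio $b^\T Db/\|b\|_\Sigma^2$ has mean $2k/n_w$ and variance at most $2kK/n_w^2$. Chebyshev's inequality and a union bound over $N=O(n)$ candidates give $\max_\theta\|d\|_\Sigma/\|b\|_\Sigma\pto0$. As in \eqref{eq:dir}, the normalized directions of $b$ and $b'$ differ by $o_p(1)$. Since $|\bar\mu|\le1$ and $|\Sigma^{-1/2}s_{\rm ind}^\val|=O_p(1)$, the accuracies and the scores change by $o_p(1)$, uniformly in $\theta$.

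(b) Fix $\eta\in(0,1)$. Put $v_j=\sqrt n\,s_j^\circ$ and
\[
N_\eta=\sup_{t\in[0,K]}\#\{j:\big||v_j|-t\big|\le\eta\}.
\]
Each count is bounded by $\sum_j\psi(v_j)$, where $\psi:\RR\to[0,1]$ is one of finitely many fixed Lipschitz functions, each supported on a set of length at most $10\eta$. Each $v_j$ is Gaussian with variance at least one, so such a sum has mean at most $4\eta p$. Its variance is $O(p)$ by the Gaussian Poincar\'e inequality. Thus $N_\eta\le5\eta p$ with probability tending to one.

If $|u-s^\circ|\le\epsilon_n$, at most $N_\eta+n\epsilon_n^2/\eta^2$ coordinates cross the threshold. A crossing adds at most $K/\sqrt n$ to the change in that coordinate. Hence
\[
|f_\theta(u)-f_\theta(s^\circ)|\le\epsilon_n+K(N_\eta/n+\epsilon_n^2/\eta^2)^{1/2}.
\]
Let $n\to\infty$ and then $\eta\to0$.

(c) The maps are $K$-Lipschitz. Given $F$, the variables $\langle\mu,As^\circ\rangle$ and $\|As^\circ\|_\Sigma^2$ have variances $O(1/n)$. Their means are $\mu^\T A\mu$ and the denominator of \eqref{eq:linear}. Nondegeneracy and \eqref{eq:conc} give the formula. \qed

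\section{Proof of Theorem~\ref{thm:lower}}

We take $y$ to be a uniform sign independent of $x$. Then $\mu=0$, $\hat\sigma=1$, $\Delta=0$ and $R\equiv0$. Let $M(W)=\E_U\{\Psi(W,U)\Psi(W,U)^\T\}$, set to zero where it is not finite. This is a fixed function of the panel.

\paragraph{Part I: A law with few atoms whose covariance is missed.}
Let $d=p(p+1)/2$. For an absolute constant $C_0$, at least half of the $2^d$ symmetric sign matrices have operator norm at most $C_0\sqrt p$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ matrices. Greedy selection thus gives at least $e^{d/8}/2$ matrices $B_j$ with $\|B_j\|\le C_0\sqrt p$ and $\|B_i-B_j\|_F^2\ge p^2/2$ for $i\ne j$.

Put $\Sigma_j=I+\tau B_j/(C_0\sqrt p)$, where $\tau\in(0,1/2]$. The inequality $\|A\|_*\ge\|A\|_F^2/\|A\|$ gives
\[
\|\Sigma_i-\Sigma_j\|_*\ge4c_1p\quad(i\ne j),\qquad c_1=\tau/(16C_0^2).
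\]
Also $\KL\{\cN(0,\Sigma_j)\|\cN(0,I)\}\le\tau^2p/2$. Draw $j$ uniformly and then draw $n_w$ observations from $\cN(0,\Sigma_j)$. Their mutual information with $j$ is at most $n_w\tau^2p/2$. Since $n_w=O(p)$, we can fix $\tau$ so small that, by Fano's inequality, every estimate of $j$ errs with probability at least $2/3$ for large $n$. For such a Gaussian panel,
\begin{equation}\label{eq:fano}
\PP\{\|M(W)-\Sigma_j\|_*\ge2c_1p\}\ge2/3 .
\end{equation}

Now draw $L=p^5$ independent standard Gaussian vectors $v_1,\dots,v_L$. Let $P$ be the uniform law on the points $\pm\Sigma_j^{1/2}v_l$. A panel drawn from $P$ repeats an index $l$ with probability at most $n_w^2/L\to0$. Given $j$ and no repetition, and averaging over the $v_l$, its rows are i.i.d.\ $\cN(0,\Sigma_j)$. So \eqref{eq:fano} holds for this panel with $2/3-o(1)$ on the right.

With probability tending to one, $\max_l|v_l|^2\le2p$. The empirical second and fourth moment tensors of the $v_l$ differ from their expectations by $O(p^4/L)$ in mean squared Frobenius norm. With probability tending to one, both differences are thus at most $p^{-1/4}$ in that norm. On these events, for large $p$, the law $P$ and its covariance $\Sigma$ satisfy
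\[
|x|^2\le3p,\quad I/4\preceq\Sigma\preceq2I,\quad\E\langle a,x\rangle^4\le4\|a\|_\Sigma^4,\quad\|\Sigma-\Sigma_j\|_*\le c_1p .
\]
In particular Condition~\ref{c:mom} holds with $K=4$. By averaging, we can fix one such law $P$ for which
\begin{equation}\label{eq:miss}
\PP\{\|M(W)-\Sigma\|_*\ge c_1p\}\ge1/2 .
\end{equation}

\paragraph{Part II: The training statistic is far from Gaussian given $F$.}
First let $\delta=1$. In this section we work without whitening and put
\[
Z=\sqrt n\,s,\qquad T=Z+\alpha\xi+g,\qquad V=Z-\xi/\alpha,\qquad\Gamma=(1+\alpha^2)\Sigma+I .
\]
Then $\E(TT^\T\mid W)-\Gamma=\alpha^2\{M(W)-\Sigma\}$. Let $\omega$ be the $\cW$ distance from the conditional law $P_{T|W}$ to $Q=\cN(0,\Gamma)$. Expanding $TT^\T$ under an optimal coupling gives
\[
\alpha^2\|M(W)-\Sigma\|_*\le\omega^2+2\omega\sqrt{\tr\Gamma}.
\]
On the event in \eqref{eq:miss}, this forces $\omega^2\ge c_2p$. By the first inequality in \eqref{eq:TL}, $\E\KL(P_{T|W}\|Q)\ge2c_3p$.

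Since $F$ is a function of $W$, the chain rule gives
\[
\E\KL(P_{T|W}\|Q)=\E\KL(P_{T|F}\|Q)+I(T;W\mid F),
\]
where the last term is the conditional mutual information. Each hidden row takes at most $2p^5$ values. Hence this term is at most $(cp/\log p)\log(2p^5)\le6cp$. If $c\le c_3/6$, then $\E\KL(P_{T|F}\|Q)\ge c_3p$. Apply the second inequality in \eqref{eq:TL} conditionally on $F$, and use $\Gamma\succeq I$. We obtain
\begin{equation}\label{eq:big}
\E\left|\E(T-\Gamma g\mid T,F)\right|^2\ge2c_3p .
\end{equation}

\paragraph{Part III: The validation noise is predictable.}
Direct substitution gives
\[
T-\Gamma g=(1+\alpha^2)(Z-\Sigma g)-\alpha^2V .
\]
Since $(\xi,F)$ is independent of $(Z,g)$,
\[
\E|\E(Z-\Sigma g\mid T,F)|^2\le\E|\E(Z-\Sigma g\mid Z+g)|^2=O(1).
\]
The last bound is Lemma~\ref{lem:core} with $u_i=y_ix_i/\sqrt n$ and $\sigma=1$. Indeed $B^2=3p/n$, $\E r^3=0$ by symmetry, and $n^2\E r^4\le Cp^2/n^2$. Together with \eqref{eq:big}, this shows that $\beta:=\E(V\mid T,F)$ satisfies
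\[
\E|\beta|^2\ge c_4p .
\]
For $\delta<1$, define $\beta$ with $T=Z+\alpha\xi+\delta g$. Adding independent Gaussian noise to this $T$ gives the case $\delta=1$. By Jensen's inequality, the same lower bound holds.

We have $\E|Z|^4\le\E|x|^4/n+3(\E|x|^2)^2\le Cp^2$. With \eqref{eq:size}, this gives $\E|\beta|^4\le\E|V|^4\le Cp^2$. By H\"older's inequality,
\[
\E|\beta|\ge(\E|\beta|^2)^{3/2}/(\E|\beta|^4)^{1/2}\ge c_5\sqrt p .
\]
Take $b=\beta/|\beta|$, which is a function of $(s^\trn,F)$. Then $\E\langle V,b\rangle=\E|\beta|\ge c_5\sqrt p$ and $\E\langle V,b\rangle^2\le Cp$. The Paley--Zygmund inequality gives $\PP\{\langle V,b\rangle\ge c_5\sqrt p/2\}\ge c_6$. Finally $s^\val=V/\sqrt n$ and $\|b\|_\Sigma\le\sqrt2$. The theorem follows after decreasing $c$. \qed

\section{Proof of Theorem~\ref{thm:necessary}}

Pass to a subsequence on which $\Delta\ge\Delta_0>0$. Let $D=\E(y^2zz^\T)-I$ and $A=\Sigma^{-1/2}D\Sigma^{-1/2}$. Condition~\ref{c:mom} gives $\|D\|\le K$, so $\|A\|\le K^2$. For $b=As^\trn$, in the notation of \eqref{eq:TV},
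\[
\langle s^\val-\mu,b\rangle=n^{-1}V^\T DT+n^{-1/2}V^\T D\bar\mu,\qquad
\|b\|_\Sigma=|D(\bar\mu+T/\sqrt n)| .
\]
By Lemma~\ref{lem:clt}(a), \eqref{eq:sig} and the second part of \eqref{eq:d0}, we may replace $S$ and $\hat\sigma\Xi$ by independent $\cN(0,\Omega)$ and $\cN(0,I)$ vectors. This changes both quantities by $o_p(1)$. After the replacement, the first quantity has variance $O(1/n)$ and mean
\[
n^{-1}\tr\{D(\Omega-I)\}=(p\Delta-\bar\mu^\T D\bar\mu)/n .
\]
The second is bounded by a constant with probability tending to one. Hence $\langle s^\val-\mu,b\rangle/\|b\|_\Sigma\ge c\Delta_0$ with probability tending to one. By \eqref{eq:score} and Lemma~\ref{lem:mom}, $R_{\rm sum}-R(b)\ge c\Delta_0/2$ with probability tending to one along the subsequence. \qed

\end{document}
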